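# Tight VC Dimension Bounds for Message Passing Graph Neural Networks: Separating Depth from Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing graph neural networks apply the same weights at every node, so their capacity depends on the input graphs as well as on the number of parameters. For ReLU networks with $P$ parameters and $L$ layers on graphs with $n$ nodes, the best known upper bound on the VC dimension is $O(PL\log(nP))$, and no matching lower bound was known. We determine the order of growth. For width $d$ and maximum degree $\Delta$, the VC dimension is $\Theta(PL\log(d\Delta)+P\log n)$ for graph classification and $\Theta(PL\log(d\Delta))$ for node classification. This holds whenever the depth is at most polynomial in $d\Delta$, and up to a factor $O(\log L)$ for deeper networks. In particular, depth does not multiply $\log n$ on graphs of bounded degree. The upper bound follows from a new counting theorem for networks with shared weights, which charges each layer for its fan-in and not for its number of units. We also obtain matching bounds in terms of Weisfeiler–Leman colors, for graphs without node features, and for networks with global pooling layers or PageRank propagation.

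## 1 Introduction

Message passing neural networks are the standard model for learning on graphs (Gilmer et al., 2017). Each layer updates the state of a node from the states of its neighbors, using weights shared by all nodes. A network with few parameters can therefore evaluate a very large number of nonlinear units. How many examples does such a network need in order to generalize? For distribution-free classification, this asks for its VC dimension.

For ordinary ReLU networks the answer is known. With $P$ parameters and $L$ layers, the VC dimension is $O(PL\log P)$ and can be $\Omega(PL\log(P/L))$ (Bartlett et al., 2019). For message passing networks, Morris et al. (2023) proved the upper bound $O(PL\log(uP))$, where $u\le n$ is the number of Weisfeiler–Leman colors of an input graph. Some dependence on the graphs is necessary, since networks of fixed size have infinite VC dimension on unrestricted graphs (Morris et al., 2023; Daniëls and Geerts, 2024). These results leave open how the size of the graph interacts with the size of the network. The upper bound charges $P\log n$ in every layer. Applied to the receptive field of a single node, which can contain about $\Delta^L$ nodes, it gives $PL^2\log\Delta$.

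We show that a message passing layer costs $P\log(d\Delta)$, and that $P\log n$ is paid only when information is pooled over the whole graph. Our results concern piecewise linear activations and unrestricted real weights.

### 1.1 Contributions

- We prove that graph-level networks have pseudo-dimension $O(PL\log(d\Delta L)+P\log n)$. For node-level networks the second term disappears, which improves the dependence on depth from $PL^2$ to $PL\log L$. The bounds cover sum, mean, normalized and max aggregation.
- We prove the lower bounds $\Omega(PL\log(d\Delta)+P\log n)$ and $\Omega(PL\log(d\Delta))$, already on trees. Thus the bound of Morris et al. is attained when degrees are unrestricted, and is loose by a factor as large as $L$ when they are bounded.
- We give a general upper bound for piecewise linear networks with arbitrarily tied weights. If there are $H$ layers with fan-ins $k_1,\dots,k_H$, the pseudo-dimension is $O(P\sum_\ell\log(2k_\ell H))$, whatever the number of units.
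- We extend the lower bound to graphs without features. At fixed width and degree, the VC dimension over such graphs of all sizes is $2^{\Theta(L)}$.
- We show that each global pooling layer, or a final PageRank propagation with a trainable parameter, costs $P\log n$.

### 1.2 Related Work

**Generalization of Graph Neural Networks.** The closest work is that of Morris et al. (2023), whose architecture we use. Scarselli et al. (2018) and D'Inverno et al. (2025) give VC bounds for smooth activations that are polynomial in the graph size. Garg et al. (2020) and Liao et al. (2021) give margin bounds that depend on weight norms. Vasileiou et al. (2025) survey the area. Du et al. (2025) show that label propagation families with one tunable parameter have pseudo-dimension $\Theta(\log n)$. Our $P\log n$ lower bound uses their device of placing many thresholds in one graph and aligning them with binary digits. We also use their determinant lemma in Section 4.2.

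**VC Dimension of Neural Networks.** Upper bounds for piecewise polynomial networks count sign patterns of polynomials (Warren, 1968; Goldberg and Jerrum, 1995), one layer at a time (Bartlett et al., 1998, 2019). This method pays the logarithm of the number of units in every layer. That is essentially optimal for hard-attention transformers (Yang et al., 2026), where every layer is global. For group convolutional networks of resolution $r$, it leaves a gap between $P\log r$ and $PL\log r$ (Sepliarskaia et al., 2024).

Charging a cell of an arrangement to an intersection of at most $P$ hypersurfaces is classical (Warren, 1968; Pollack and Roy, 1993; Karpinski and Macintyre, 1997). So is counting objects through the small subsets that define them (Clarkson and Shor, 1989). Our new step is to apply this argument to entire subcomputations, and to repeat it at every layer. Our lower bounds use the digit extraction technique of Bartlett et al. (1998, 2019).

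## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and use $\mathbb I[\cdot]$ for indicators. Logarithms are in base 2, and the constants in $O$, $\Omega$ and $\Theta$ are absolute. A function on $\mathbb R$ is piecewise linear with $p$ pieces if it is affine on each of $p$ intervals that partition $\mathbb R$. It need not be continuous.

**Graphs.** An input is a simple undirected graph with a feature vector $x_v\in\mathbb R^d$ at each node $v$. Let $\mathcal G(n,\Delta)$ be the set of inputs with at most $n$ nodes and maximum degree at most $\Delta$. A graph is *featureless* if every $x_v$ is zero.

Color refinement starts by coloring each node with its feature vector. In each round, it recolors a node by its current color together with the multiset of its neighbors' colors.

**Complexity Measures and Generalization Bounds.** We use the following two measures.

**Definition 1.** A class $\mathcal F$ of real-valued functions *shatters* inputs $X_1,\dots,X_m$ with thresholds $r_1,\dots,r_m$ if the vectors $(\mathbb I[f(X_i)\ge r_i])_{i\in[m]}$, for $f\in\mathcal F$, cover $\{0,1\}^m$. The *pseudo-dimension* $\mathrm{Pdim}(\mathcal F)$ is the largest such $m$. The *VC dimension* $\mathrm{VC}(\mathcal F)$ is the largest such $m$ with all thresholds zero.

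**Theorem 2.1** (Anthony and Bartlett, 1999). *For sufficiently small $\epsilon$ and $\delta$, agnostically learning the classifiers $\mathbb I[f\ge0]$, $f\in\mathcal F$, to excess error $\epsilon$ with probability $1-\delta$ has sample complexity $\Theta((\mathrm{VC}(\mathcal F)+\log(1/\delta))/\epsilon^2)$.*

Our dimension bounds therefore give both upper and lower bounds on sample complexity. We need one fact from real algebraic geometry.

**Theorem 2.2** (Milnor, 1964). *The common zero set in $\mathbb R^P$ of any number of polynomials of degree at most $D\ge1$ has at most $D(2D-1)^{P-1}\le(2D)^P$ connected components.*

## 3 Message Passing Families and Generalization Guarantees

### 3.1 Network Families

A message passing network of width $d$ and depth $L$ starts from $h_v^0=x_v$ and computes

$$h_v^\ell=\mathrm{ReLU}\Big(A_\ell h_v^{\ell-1}+B_\ell\operatorname*{AGG}_{w\in N(v)}h_w^{\ell-1}+o_\ell\Big),\qquad \ell\in[L],$$

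where $A_\ell,B_\ell\in\mathbb R^{d\times d}$ and $o_\ell\in\mathbb R^d$. The aggregation AGG is the sum, the mean, the sum with weights $(\deg v\deg w)^{-1/2}$, or the coordinatewise maximum. An empty aggregate is zero.

**Graph-Level Family ($\mathcal F_{\rm graph}$).** The input is a graph, and the output is $a^\top\sum_v h_v^L+a_0$.

**Node-Level Family ($\mathcal F_{\rm node}$).** The input is a graph with a distinguished node $v$, and the output is $a^\top h_v^L+a_0$.

Both families have $P=(2d^2+d)L+d+1$ real parameters, which we collect in a vector $\theta$.

### 3.2 Pseudo-dimension Guarantees

In Theorems 3.1–3.4 and in Section 4, $C$ is a sufficiently large absolute constant, $d,L\ge C$, and $2\le\Delta<n$.

**Theorem 3.1.** *On $\mathcal G(n,\Delta)$, for each of the four aggregations,*

$$\mathrm{VC}(\mathcal F_{\rm graph})=\Omega\big(PL\log(d\Delta)+P\log n\big),\qquad \mathrm{Pdim}(\mathcal F_{\rm graph})=O\big(PL\log(d\Delta L)+P\log n\big).$$

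Since $\mathrm{VC}\le\mathrm{Pdim}$, both dimensions are $\Theta(PL\log(d\Delta)+P\log n)$ when $L$ is bounded by a fixed polynomial in $d\Delta$. This includes all $L\le P^{0.99}$. For predictions at a node, the size of the graph plays no role.

**Theorem 3.2.** *On $\mathcal G(n,\Delta)$, for each of the four aggregations,*

$$\mathrm{VC}(\mathcal F_{\rm node})=\Omega\big(PL\log(d\Delta)\big),\qquad \mathrm{Pdim}(\mathcal F_{\rm node})=O\big(PL\log(d\Delta L)\big).$$

The number of nodes can be replaced by the number of colors.

**Theorem 3.3.** *Use sum aggregation and let $u\ge3$. Consider graphs of any size that have maximum degree at most $\Delta$ and at most $u$ colors after $L$ rounds of refinement. The bounds of Theorem 3.1 hold with $u$ in place of $n$ and $\min\{\Delta,u-1\}$ in place of $\Delta$.*

Finally, the lower bound does not depend on rich node features.

**Theorem 3.4.** *Use sum aggregation and let $\Delta\ge C$. If $n\ge C\log^2P$ and $\log(nP)\le2^{L/C}$, then the lower bounds of Theorems 3.1 and 3.2 hold on featureless trees. For fixed $d$ and $\Delta$, the VC dimension of $\mathcal F_{\rm graph}$ on all featureless graphs of maximum degree at most $\Delta$ is $2^{\Theta(L)}$, with constants depending on $d$ and $\Delta$.*

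We describe the proofs here and give the details in Appendix A.

**Upper Bound.** Once we know which linear piece every unit below a given unit uses, the input of that unit is a polynomial in $\theta$. The following definition keeps only this structure.

**Definition 2** (Test tree). Fix fan-ins $k_1,k_2,\ldots\ge1$ and degrees $1=D_0\le D_1\le D_2\le\cdots$. A test tree of level 0 is empty. A test tree of level $\ell$ consists of a root *test* and at most $k_\ell$ subtrees of level $\ell-1$. For every assignment $\beta$ of signs $\pm1$ to the tests strictly below it, the root $g$ has a polynomial $Q_{g,\beta}$ on $\mathbb R^P$ of degree at most $D_\ell$.

The *evaluation* at $\theta$ assigns signs from the bottom up, with $\beta_g=+1$ if and only if $Q_{g,\beta}(\theta)\ge0$. A *forest* is a list of disjoint test trees. When $\beta$ assigns signs to a whole forest, $Q_{g,\beta}$ depends only on the signs strictly below $g$.

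A *pattern* of a forest is a pair $(\beta,M)$, where $\beta$ assigns a sign to every test and $M$ is a set of *marked* tests. It is *realized* at $\theta$ if

$$Q_{g,\beta}(\theta)=0\quad\text{for }g\in M,\qquad \beta_g\,Q_{g,\beta}(\theta)>0\quad\text{for }g\notin M.$$

A marked test may carry either sign. Let $N(F)$ be the number of patterns of the forest $F$ that are realized at some $\theta$. We call $F$ *generic* if each of these patterns has $|M|\le P$.

**Lemma 3.5.** *Let $F$ be a forest and let $W\subset\mathbb R^P$ be finite. One can add constants to the polynomials of $F$ so that it becomes generic and its evaluations on $W$ do not change. Deleting whole trees, or deleting roots, preserves genericity.*

The main step reduces a forest of any size to forests of $P$ trees. Its cost does not depend on the sizes of the trees.

**Lemma 3.6.** *Let $F$ be a generic forest of $K\ge P$ trees whose polynomials have degree at most $D$. Write $F_I$ for the subforest indexed by $I\subseteq[K]$. Then*

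$$N(F)\le(4D)^P\sum_{|I|=P}N(F_I).$$

Deleting the roots of $P$ trees of level $\ell$ leaves at most $k_\ell P$ trees. Lemma 3.6 brings their number back to $P$ before we descend again. Hence the number of trees never accumulates across levels, and we obtain the following bound.

**Theorem 3.7.** *Let $\mathcal F=\{f_\theta:\theta\in\mathbb R^P\}$ and $J\ge1$. Suppose that for every input $X$ and threshold $r$ there is a test tree of level $J$ whose root evaluates to $+1$ exactly when $f_\theta(X)\ge r$. Then*

$$\mathrm{Pdim}(\mathcal F)\le4P\sum_{\ell=1}^J\log(44\,k_\ell D_\ell).$$

We apply this to *layered networks*. Layer 0 of such a network consists of constants. A unit in layer $\ell$ reads at most $k_\ell$ units $y_i$ of layer $\ell-1$. It returns either $\max_i y_i$ or $\sigma(\lambda_0+\sum_i\lambda_iy_i)$. Here the $\lambda_i$ are affine functions of $\theta$, and $\sigma$ is piecewise linear with at most $p\ge2$ pieces. Both may vary between units.

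**Theorem 3.8.** *Suppose that for every input $X$, the map $\theta\mapsto f_\theta(X)$ is computed by a layered network with $H$ layers and fan-ins $k_1,\dots,k_H$. The network may depend on $X$. Then $\mathrm{Pdim}(\mathcal F)=O\big(P\sum_{\ell=1}^H\log(p\,k_\ell H)\big)$.*

A message passing layer splits into an aggregation layer of fan-in $\Delta$ and an update layer of fan-in $2d$. Only the graph-level output has a fan-in that depends on $n$. This gives the upper bounds.

**Lower Bound.** We store the desired labels in the base-$b$ digits of $\Theta(P)$ weights. An input names one weight, one digit of that weight, and one bit of that digit. The leading digit of $z\in[0,1)$ can be read by $b$ parallel *probes*, where probe $c$ checks whether $c\le bz<c+1$. Each place where the probes can be put gives one term of the bound.

| Probes | Base $b$ | Digits read per weight | Inputs shattered |
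|---|---|---|---|
| Hidden coordinates of one node | $\Theta(d)$ | $\Theta(L)$ | $\Omega(PL\log d)$ |
| Leaves of a star | $\Theta(\Delta)$ | $\Theta(L)$ | $\Omega(PL\log\Delta)$ |
| Nodes of a path | $\Theta(n)$ | 1 | $\Omega(P\log n)$ |

The probes on a path can be combined only by the final pooling, so they read a single digit.

**Remark 1.** The upper bounds hold for any piecewise linear activation with $O(1)$ pieces. They also hold when weights are tied across layers, with $P$ the number of free parameters. Theorem 3.8 applies beyond graphs as well. A convolutional network with $L$ layers of fan-in $k$, arbitrary strides and dilations, and a final pooling over $n$ positions has pseudo-dimension $O(PL\log(2kL)+P\log n)$.

## 4 Global Propagation Families and Generalization Guarantees

Many architectures add a step that moves information across the whole graph. We consider two such steps. The proofs are in Appendix B.

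### 4.1 Networks with Global Layers

A *global layer* adds the term $B'_\ell\sum_w h_w^{\ell-1}$ inside the ReLU, where the sum is over all nodes and $B'_\ell$ is trainable. This is the information that a virtual node provides. Let $\mathcal F_\gamma$ be the graph-level family in which $\gamma$ specified layers are global, with $1\le\gamma\le L$. It has $\Theta(P)$ parameters.

**Theorem 4.1.** *On $\mathcal G(n,\Delta)$, every placement of the global layers gives*

$$\mathrm{Pdim}(\mathcal F_\gamma)=O\big(PL\log(d\Delta L)+P\gamma\log n\big).$$

*Some placement gives $\mathrm{VC}(\mathcal F_\gamma)=\Omega(PL\log(d\Delta)+P\gamma\log n)$.*

### 4.2 Networks with PageRank Propagation

Following Gasteiger et al. (2019), one can smooth the node predictions by personalized PageRank. Let $S$ be the symmetrically normalized adjacency matrix with self-loops, and let $\Pi_\alpha=(1-\alpha)(I-\alpha S)^{-1}$. The family $\mathcal F_{\rm PR}$ has the additional trainable parameter $\alpha\in(0,1)$. Its output at a distinguished node $v$ is

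$$\sum_w(\Pi_\alpha)_{vw}\,a^\top h_w^L+a_0.$$

**Theorem 4.2.** *On $\mathcal G(n,\Delta)$, the family $\mathcal F_{\rm PR}$ satisfies both bounds of Theorem 3.1.*

Although $\Pi_\alpha$ represents infinitely many propagation steps, it costs as much as one pooling operation.

## 5 Conclusion

We have determined the VC dimension and pseudo-dimension of ReLU message passing networks up to constant factors, for all depths polynomial in the width and degree. Each layer contributes the number of parameters times the logarithm of its fan-in. The total number of units, which governed earlier bounds, overstates the capacity of local architectures.

Two questions remain. When $L$ is superpolynomial in $d\Delta$, our bounds can differ by a factor $\log L/\log(d\Delta)$. This corresponds to the gap between $PL\log P$ and $PL\log(P/L)$ in the feedforward bounds of Bartlett et al. (2019). Our counting argument also needs polynomial tests, so it does not cover sigmoid activations or softmax attention.

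# Appendix

## A Proofs in Section 3

### A.1 Proof of Lemma 3.5

For each test $g$, add a constant $\varepsilon_g>0$ to all of its polynomials. Suppose that a pattern $(\beta,M)$ with $|M|>P$ is then realized. Choose $M'\subseteq M$ of size $P+1$. The vector $(\varepsilon_g)_{g\in M'}$ lies in the image of the polynomial map

$$\mathbb R^P\to\mathbb R^{P+1},\qquad\theta\mapsto(-Q_{g,\beta}(\theta))_{g\in M'}.$$

This image has measure zero, and there are finitely many pairs $(\beta,M')$. So almost every choice of the constants gives a generic forest.

Take such a choice in which every $\varepsilon_g$ is smaller than all the nonzero numbers $|Q_{g,\beta}(\theta)|$ with $\theta\in W$. On $W$, the conditions $Q_{g,\beta}\ge0$ and $Q_{g,\beta}+\varepsilon_g\ge0$ are then equivalent, so the evaluations do not change.

For the last claim, let $F'$ arise from a generic forest $F$ by deleting trees or roots. A pattern of $F'$ realized at $\theta$ extends to a pattern of $F$ realized at $\theta$: evaluate the deleted tests from the bottom up, and mark those whose polynomial vanishes. Hence the pattern has at most $P$ marks. ∎

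### A.2 Proof of Lemma 3.6

Call a realized pattern $(\beta,M)$ *maximal* if no pattern $(\beta,M')$ with $M'\supsetneq M$ is realized. Every realized pattern arises from a maximal one by removing marks. By genericity, $N(F)$ is therefore at most $2^P$ times the number of maximal patterns.

Fix a maximal pattern $(\beta,M)$, and define

$$Z=\{\theta:Q_{g,\beta}(\theta)=0\text{ for all }g\in M\},\qquad U=\{\theta\in Z:\beta_gQ_{g,\beta}(\theta)>0\text{ for all }g\notin M\}.$$

The set $U$ is where the pattern is realized. It is nonempty and open in $Z$.

It is also closed. Indeed, a point $\theta$ in its closure lies in $Z$ and satisfies $\beta_gQ_{g,\beta}(\theta)\ge0$ for every $g$. It therefore realizes $(\beta,M')$, where $M'=\{g:Q_{g,\beta}(\theta)=0\}\supseteq M$. Maximality gives $M'=M$, so $\theta\in U$. It follows that $U$ contains a connected component $Y$ of $Z$.

Since $|M|\le P$, we can choose a set $I$ of exactly $P$ trees that contains all the marked tests. Associate with $(\beta,M)$ the record

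$$\big(I,\ (\beta|_{F_I},M),\ Y\big).$$

Its second entry is a realized pattern of $F_I$. This entry determines $Z$, because the polynomial of a test depends only on signs in its own tree. By Theorem 2.2 there are then at most $(2D)^P$ choices of $Y$. So there are at most $(2D)^P\sum_{|I|=P}N(F_I)$ records.

Finally, the record determines the maximal pattern. It lists $M$ and the signs inside $F_I$. Take any $\theta\in Y$. The pattern is realized at $\theta$, and the trees outside $I$ have no marks. By induction from the bottom, their signs are those of the evaluation at $\theta$. Thus there are no more maximal patterns than records, and the lemma follows. ∎

### A.3 Proof of Theorem 3.7

Let $N_\ell$ be the maximum of $N(F)$ over generic forests of at most $P$ trees of level $\ell$. We have $N_0=1$.

Take such a forest $F$ with $\ell\ge1$ and delete its roots. By Lemma 3.5, this leaves a generic forest $F'$ of at most $k_\ell P$ trees of level $\ell-1$. Lemma 3.6 and the inequality $\binom KP\le(eK/P)^P$ give

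$$N(F')\le(4D_{\ell-1})^P(ek_\ell)^PN_{\ell-1}.$$

This also holds if $F'$ has fewer than $P$ trees, since then $N(F')\le N_{\ell-1}$. A realized pattern of $F$ consists of a realized pattern of $F'$, together with a sign and a possible mark at each root. So $N(F)\le4^PN(F')$, and

$$N_\ell\le(16e\,k_\ell D_{\ell-1})^PN_{\ell-1}.\tag{1}$$

Now suppose that $m\ge P$ inputs are shattered with some thresholds. Let $F$ be the forest of their $m$ test trees. Let $W$ contain one parameter vector for each of the $2^m$ labelings, and make $F$ generic by Lemma 3.5. The evaluations on $W$, with vanishing tests marked, are $2^m$ distinct realized patterns.

Put $\Lambda=\sum_{\ell=1}^J\log(44k_\ell D_\ell)$. Using Lemma 3.6, then (1), and then $D_0=1$ and $16e<44$, we get

$$2^m\le N(F)\le(4D_J)^P\Big(\frac{em}P\Big)^PN_J\le\Big(\frac{4em}P\Big)^P2^{P\Lambda}.$$

With $x=m/P$, this says $x\le\log(4ex)+\Lambda$. Since $\log(4ex)\le x/2+4$ for all $x>0$, and $\Lambda\ge5$, we obtain $x\le2\Lambda+8\le4\Lambda$. ∎

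### A.4 Proof of Theorem 3.8

Say that a forest *resolves* a function $y(\theta)$ with degree $D$ if the following holds. For each sign assignment $\beta$, some polynomial of degree at most $D$ agrees with $y$ at every $\theta$ whose evaluation is $\beta$. A root placed above a forest that resolves $y$ can test whether $y\ge t$, or whether $y\le t$, for any constant $t$.

We claim that each unit of layer $\ell$ is resolved with degree $\ell$ by at most $p$ test trees of level $2\ell$. In these trees, level $2j-1$ has fan-in $2p$, level $2j$ has fan-in $k_j^2$, and all degrees are at most $\ell$.

Layer 0 consists of constants, so the claim holds there. Consider a unit of layer $\ell$ that reads $y_1,\dots,y_k$, with $k\le k_\ell$. For each ordered pair $(i,j)$, including $i=j$, form a tree of level $2\ell-1$. Its subtrees are copies of the at most $2p$ trees that resolve $y_i$ and $y_j$, and its root tests $y_i-y_j\ge0$. Call the forest of these $k^2$ trees $F^*$. It resolves every $y_i$ with degree $\ell-1$, and its signs determine their order.

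- If the unit is a maximum, then $F^*$ resolves it. Put a root with the constant polynomial 1 above $F^*$.
- Otherwise, $F^*$ resolves $z=\lambda_0+\sum_i\lambda_iy_i$ with degree $\ell$. The piece of $\sigma$ that contains $z$ is determined by $p-1$ tests of the form $z\ge t$ or $z\le t$. Put each of these tests above its own copy of $F^*$. The resulting trees resolve $\sigma(z)$ with degree $\ell$.

This proves the claim. One more root, of fan-in $p$, compares the output unit with the threshold. Theorem 3.7, with $J=2H+1$ and $D_1=\dots=D_J=H$, gives the bound. ∎

### A.5 Proof of Theorems 3.1 and 3.2

**Upper Bound.** Fix an input graph, and write each message passing layer as two layers. The first copies $h_v^{\ell-1}$ and computes the aggregate at every node, with fan-in at most $\Delta$. The second computes $h_v^\ell$, with fan-in $2d$. The output is one more unit, of fan-in at most $dn$ for $\mathcal F_{\rm graph}$ and $d$ for $\mathcal F_{\rm node}$. Theorem 3.8 with $p=2$ and $H=2L+1$ gives both upper bounds.

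**Lower Bound.** We describe the networks as programs. Each node has $w$ real registers, initialized with features or zeros. All nodes execute the same sequence of steps, each of one of the following kinds.

1. Apply an affine map to the vector of registers.
2. Replace some registers $z$ by $\mathbb I[z\ge0]$.
3. Replace some registers $z$ by $yz$, where $y$ is a register that holds 0 or 1 at every node. Different $z$ may use different $y$.
4. Replace some registers that are nonnegative at every node by their aggregates over the neighbors.

**Lemma A.1.** *On a finite set of input graphs, a program with $w$ registers and $\tau\ge1$ steps is simulated by a message passing network of any width $d\ge2w$ and depth $L\ge2\tau$. Each final register at $v$ is a linear function of $h_v^L$.*

*Proof.* We maintain each register as a linear function of the hidden vector. Write $\rho=\mathrm{ReLU}$. Only finitely many register values occur, so for a large enough $\Gamma$ they all satisfy

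$$z=\rho(z)-\rho(-z),\qquad \mathbb I[z\ge0]=\rho(\Gamma z+1)-\rho(\Gamma z),$$

$$yz=\rho\big(z-\Gamma(1-y)\big)-\rho\big(-z-\Gamma(1-y)\big).$$

Thus a step of kind 1, 2 or 3 takes one layer, with two coordinates per register. For a step of kind 4, one layer makes $z=\rho(z)$ a hidden coordinate and the next aggregates it. Unused coordinates are zero, and unused layers copy their nonnegative input. ∎

Indicators of the form $\mathbb I[z=c]$ and $\mathbb I[c\le z<c+1]$ take $O(1)$ steps, and can be computed in parallel.

Let $s$ be the largest power of two that is at most $d/C_1$, and let $T=\lfloor L/C_1\rfloor$. The programs below use $O(s)$ registers and $O(T)$ steps. We choose the constant $C_1$ so that they fit in half the width and half the depth, and we take $C\ge2C_1$. Note that $s^2T=\Theta(P)$.

*Table lookup.* Let $Z_1,\dots,Z_T\in[0,1)^{s\times s}$ be arbitrary matrices. A node whose features include $(t,i,j)\in[T]\times[s]^2$ can load the entry $(Z_t)_{ij}$ as follows. It first computes the standard basis vectors $e_i,e_j\in\{0,1\}^s$. For each $t'\in[T]$ in turn, it computes $Z_{t'}e_j$, multiplies this coordinatewise by $e_i$, and sums the coordinates. It multiplies the sum by $\mathbb I[t=t']$ and adds the result to an accumulator. This takes $O(s)$ registers and $O(T)$ steps.

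*Encoding the labels.* Fix a base $b=2^\kappa\ge2$ and a number of digits $R\le T$. We will have one input for each

$$(t,i,j,r,q)\in[T]\times[s]^2\times[R]\times[\kappa],$$

and all nodes of that input carry these five numbers as features. There are $\Omega(PR\log b)$ inputs. Given any labeling of them by 0 and 1, set

$$(Z_t)_{ij}=\sum_{r=1}^Rc_{t,i,j,r}\,b^{-r},$$

where $c_{t,i,j,r}\in\{0,\dots,b-1\}$ is the integer whose $q$-th bit is the label of $(t,i,j,r,q)$ for each $q$.

*Reading the digits.* For $c\in\{0,\dots,b-1\}$, probe $c$ holds the number $c$ and its $q$-th bit $y_c$. Given $z\in[0,1)$, it computes $\chi_c=\mathbb I[c\le bz<c+1]$ and returns $c\chi_c$ and $y_c\chi_c$. Exactly one $\chi_c$ is nonzero. So the two totals over all probes are $\lfloor bz\rfloor$ and the $q$-th bit of $\lfloor bz\rfloor$.

The program loads $z=(Z_t)_{ij}$ and runs $R$ rounds. In round $r'$ it obtains the two totals, adds $\mathbb I[r=r']$ times the second to an answer register, and replaces $z$ by $bz-\lfloor bz\rfloor$. Round $r'$ reads the digit $c_{t,i,j,r'}$, so the final answer is the desired label. We implement the probes in three ways.

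*(i) A single node.* Take $b=s$ and $R=T$. Each probe occupies $O(1)$ registers. The vector $(y_c)_c$ is a linear function of the basis vector $e_q$, and the totals are affine steps. There are $\Omega(PL\log d)$ inputs.

*(ii) A star.* Let $b$ be the largest power of two that is at most $\Delta$, and take $R=T$. The input is a star with $b$ leaves, which lies in $\mathcal G(n,\Delta)$. Leaf $c$ has the additional features $c$ and $y_c$, and one more feature flags the center.

In each round the center sends $z$ to the leaves, and the leaves return their two values. Messages are multiplied by the flag or its complement, so only the intended nodes send. Every aggregation then has nonnegative terms, at most one of which is nonzero. Sum and max return that term. The other two aggregations return it multiplied by $1$, $1/b$ or $1/\sqrt b$, a known factor that an affine step removes. At the end we multiply the answer by the flag. There are $\Omega(PL\log\Delta)$ inputs.

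*(iii) A path.* Let $b$ be the largest power of two that is at most $n$, and take $R=1$. The input is a path with $b$ nodes, and node $c$ has the additional features $c$ and $y_c$. Every node loads $z$ itself and stores $y_c\chi_c$ as its answer. There are $\Omega(P\log n)$ inputs.

In all three cases the answer registers are nonnegative and sum to the label. Taking $a_0=-1/2$ shows that $\mathcal F_{\rm graph}$ shatters each of the three sets. In (i) and (ii), the label is the answer at the single node or at the center, so $\mathcal F_{\rm node}$ shatters these two sets. The largest of the applicable bounds is at least a third of their sum. ∎

### A.6 Proof of Theorem 3.3

**Upper Bound.** By induction on $\ell$, nodes that have the same color after $\ell$ rounds have the same $h^\ell$ for every $\theta$. Colors are only refined from round to round, so nodes with the same color after $L$ rounds agree in all layers.

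In the layered network of Appendix A.5, keep one node of each such color, and replace repeated terms in sums by integer multiples. The aggregation fan-in is now at most $\min\{\Delta,u\}$, and the output fan-in is at most $du$. Apply Theorem 3.8.

**Lower Bound.** The class of inputs contains $\mathcal G(u,\min\{\Delta,u-1\})$, so Theorem 3.1 applies. ∎

### A.7 Proof of Theorem 3.4

Start from the inputs of Appendix A.5 for $n'=\lfloor n^{1/3}\rfloor$ and $\Delta'=\lfloor\Delta^{1/3}\rfloor-1$. This changes the lower bounds only by constant factors. These inputs are trees with eight features per node, each an integer in $[0,nP]$. Let $\eta$ be the least integer with $2^{2^\eta}>nP$. Then $2^\eta\le2\log(nP)$, and so $\eta\le L/C+1$.

*Encoding the features.* For each original node and each of its eight features, attach the root of a complete binary tree of height $\eta$. Assign the binary digits of the feature to the $2^\eta$ bottom nodes, with the least significant on the left.

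Give each node a type that records:

- whether it is an original node, a left child, a right child, or the root for a particular feature;
- whether it is a bottom node, and if so, its digit.

Number the types $2,\dots,C_2$, where $C_2$ is an absolute constant. Attach $j$ pendant nodes to each node of type $j$, and set all features to zero.

The result is a featureless tree with $O(n'\log(nP))$ nodes and maximum degree at most $\Delta'+C_2+8$. We have $\log(nP)\le\log n+\sqrt{n/C}$ and $n>\Delta\ge C$. So the tree lies in $\mathcal G(n,\Delta)$ when $C$ is large enough.

*Decoding the features.* Summing the constant 1 over neighbors gives the degrees. The pendant nodes are exactly the nodes of degree one. A second sum counts pendant neighbors, which tells every other node its type.

Initially the bottom nodes are *active*, and each holds its digit as its value. In round $j=1,\dots,\eta$, an active left child sends its value, and an active right child sends $2^{2^{j-1}}$ times its value. The new active nodes are the non-pendant nodes that have an active neighbor and have never been active. They store the sum that they receive.

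By induction, the active nodes after round $j$ are those at height $j$ in the attached trees, and each holds the integer written below it. After round $\eta$, the roots pass their values to the original nodes, one feature at a time. All other nodes set their decoded features to zero.

This program has $O(1)$ registers and $O(\eta)$ steps. For large $C$, it fits in the half of the width and depth left unused in Appendix A.5. We then run the program of that appendix, multiplying every message and the final answer by the indicator of being an original node. This proves the first statement.

For the second statement, fix $d$ and $\Delta$ and take $n=\lfloor2^{2^{L/C}}/P\rfloor$. For large $L$ the first statement applies and gives VC dimension $2^{\Omega(L)}$.

Conversely, let $u_\ell$ be the number of colors that can occur after $\ell$ rounds on featureless graphs of maximum degree at most $\Delta$. Then $u_0=1$ and

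$$u_{\ell+1}+1\le u_\ell(u_\ell+1)^\Delta+1\le(u_\ell+1)^{\Delta+1}.$$

Hence $\log u_L\le(\Delta+1)^L$, and Theorem 3.3 gives the upper bound $2^{O(L)}$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

**Upper Bound.** In the layered network of Appendix A.5, a global layer has aggregation fan-in at most $n$ and update fan-in $3d$. The other layers do not change. Apply Theorem 3.8.

**Lower Bound.** Setting every $B'_\ell$ to zero gives $\Omega(PL\log(d\Delta))$ for any placement.

For the other term, use the paths of construction (iii) with $R=\min\{\gamma,T\}=\Omega(\gamma)$. Every node keeps its own copy of $z$ and acts as one probe. In each round, one global layer delivers both totals to all nodes. After $R$ rounds every node holds the label. We divide it by $b$, so that the pooled answer is the label.

The sequence of steps does not depend on the labeling, so neither do the positions of these $R$ global layers. Place the remaining global layers anywhere and give them $B'_\ell=0$. This shatters $\Omega(P\gamma\log n)$ inputs. ∎

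### B.2 Proof of Theorem 4.2

**Upper Bound.** By the adjugate formula (Du et al., 2025, Lemma 3.4),

$$\big((I-\alpha S)^{-1}\big)_{vw}=\frac{E_{vw}(\alpha)}{\det(I-\alpha S)},$$

where $E_{vw}$ is a polynomial of degree at most $n-1$ and the determinant has degree at most $n$. The eigenvalues of $S$ lie in $[-1,1]$, so the determinant is positive for $\alpha\in(0,1)$. The output is therefore at least $r$ if and only if

$$(1-\alpha)\sum_wE_{vw}(\alpha)\,a^\top h_w^L+(a_0-r)\det(I-\alpha S)\ge0.\tag{2}$$

By Appendices A.4 and A.5, each coordinate of each $h_w^L$ is resolved with degree $2L$ by at most two test trees of level $4L$. Put one root above all these trees, and let it test (2). This root has fan-in at most $2dn$ and degree at most $n+2L+1$ in $(\theta,\alpha)$.

Apply Theorem 3.7 with $P+1$ parameters. Its proof is unaffected by the restriction $\alpha\in(0,1)$, since the set $W$ is then chosen in that range. The lower levels contribute $O(L\log(d\Delta L))$ to the sum, and the root contributes $O(\log(dnL))$.

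**Lower Bound.** Fix $\alpha=1/2$. On a connected graph, all entries of $\Pi_\alpha=(1-\alpha)\sum_{j\ge0}\alpha^jS^j$ are positive. In each construction of Appendix A.5, the graph is connected and the answer registers are nonnegative with sum equal to the label. So the propagated answer at any node is zero when the label is 0, and positive when the label is 1. There are finitely many inputs, so a negative $a_0$ close enough to zero realizes the labeling. Hence $\mathcal F_{\rm PR}$ shatters all three sets. ∎
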